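# Updating Probabilities: What Independence Decides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rules for updating strictly positive distributions on finite sets under compact convex constraints. We find all rules that are stable (continuous, and unchanged when unselected candidates are discarded), obey Jeffrey's rule, and are unaffected by a second system known to be independent. No entropy is assumed. Each such rule maximizes a unique mixture of Rényi entropies, and we determine exactly which mixtures occur. If consistency is also required when independence is imposed only through its consequences for expected values, precisely a two-parameter family survives. The parameters fill a square with three corners removed. The Rényi entropies form two of its edges and the logarithmic entropy is the remaining corner.

## 1 Introduction

Caticha and Giffin [1] justify the method of Maximum relative Entropy (ME) in four steps. Candidate posteriors are assumed to be ranked by an entropy. Locality and coordinate invariance give it the form $\sum q\,\Phi(P/q)$. Consistency for subsystems *known* to be independent leaves the one-parameter family of $\eta$-entropies, equivalent to those of Rényi and Tsallis. Finally, the success of statistical mechanics fixes $\eta=0$.

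Their independence constraint, $P=P_1P_2$, differs from the usual constraints of ME in that it is not a statement about expected values. Which rules remain consistent if we impose only what it implies about expected values? And how much does independence decide when neither the ranking nor the sum form is granted? This paper answers both questions for stable rules that obey Jeffrey's rule and act on positive distributions on finite sets.

The derivations of the $\eta$-family that follow Shore and Johnson [2] pass through a sum form [1, 3, 4, 5], and so do the most recent ones [6, 7]. Paris and Vencovská [8] and Csiszár [9] do not assume a ranking, but they keep an axiom of locality. Mu, Pomatto, Strack and Tamuz [10] do without locality. They start from a numerical divergence that is additive and monotone under data processing, and show that it is a mixture of Rényi divergences.

Our first result (Theorem 1) obtains such a mixture from the updating rule alone. It also shows that many mixtures do not define a rule: at most one Rényi order can exceed one, and its weight must dominate all the others. Restrictions of a similar kind arise for sums of quasiconvex functions [11] and in the classification of conditional entropies [12].

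Our second result (Theorem 2) answers the question about expected values. The surviving rules minimize a ratio of two power means of $P/q$. For uniform priors and finite positive orders these functionals are known [13, 14]. What is new is that consistency singles them out. Two further notions of independence, taken from the theory of imprecise probability [15], then select the $\eta$-entropies and the logarithmic entropy. We also show that the empirical step of [1] survives in the larger class, and we find which rules of the two-parameter family extend continuously to Bayes updating.

## 2 Rules for updating probabilities

Let $\Delta(X)$ be the set of strictly positive distributions on a finite set $X$. A *constraint* is a nonempty compact convex set $C\subset\Delta(X)$. A *rule* assigns to every $X$, prior $q\in\Delta(X)$ and constraint $C$ a posterior $U(q,C)\in C$, in a way that does not depend on the names of the outcomes. We write $\langle g\rangle_P=\sum_xg(x)P(x)$.

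**Axiom 1: Stability.** *(a) If $U(q,C)\in C'\subset C$ then $U(q,C')=U(q,C)$. (b) $U(q,C)$ is continuous in $C$ for the Hausdorff metric.*

Part (a) says that information which the posterior already satisfies changes nothing. Conditions of this type do not by themselves imply a transitive ranking [16].

**Axiom 2: Jeffrey's rule.** *Suppose all members of $C$ give the same probabilities to the cells of a partition of $X$, and some $p^*\in C$ has the same conditional distribution as $q$ in every cell. Then $U(q,C)=p^*$.*

With a single cell this gives $U(q,C)=q$ whenever $q\in C$. Section 5 shows that the axiom can be traded for coordinate invariance together with joint continuity in $q$ and $C$.

**Axiom 3: Known independence.** *For all priors $q_1,q_2$, every constraint $C_1$ on system 1 and every distribution $p_2$ on system 2,*
$$U\big(q_1q_2,\{P_1p_2:P_1\in C_1\}\big)=U(q_1,C_1)\,p_2 .$$

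This is the case of the new independence axiom of [1] that is used in the derivation there: the information about system 2 fixes its distribution.

To describe the solutions we introduce the power means
$$M_a[P,q]=\Big(\sum_x q(x)\big(P(x)/q(x)\big)^a\Big)^{1/a},\qquad -\infty\le a\le\infty .$$
Here $M_0$ is the geometric mean, $M_{\pm\infty}$ are the maximum and minimum of $P/q$, and $M_1=1$. Define
$$D_\eta=\coth\eta\;\log M_{1+\eta}\quad(\eta\neq0),\qquad D_0=\sum P\log\frac Pq .$$
For finite $\eta$, the entropy $S_\eta=-D_\eta$ ranks distributions as the $\eta$-entropy of [1] does, and its Rényi order is $1+\eta$. The factor $\coth\eta$ makes $D_\eta$ continuous in $\eta\in[-\infty,\infty]$. For a probability measure $\mu$ on $[-\infty,\infty]$ put
$$D_\mu=\int D_\eta\,d\mu(\eta),\qquad S_\mu=-D_\mu .$$

We shall need the derivatives of $D_\mu$. For a pair $(p,q)$ with $p\ne q$, let $L=p/q$, and let $x_+$ and $x_-$ be points where $L$ is largest and smallest. Call the pair *regular* if both points are unique. Put
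$$e_\eta=\frac{L^\eta}{\langle L^\eta\rangle_p},\qquad e_{\pm\infty}=\frac{\delta_{x_\pm}}{p(x_\pm)},\qquad G_\eta=(e_\eta-1)\coth\eta ,$$
with $G_0=\log L-\langle\log L\rangle_p$, and let $G_\mu=\int G_\eta\,d\mu$.

The $G_\eta$ are bounded uniformly in $\eta$ and locally uniformly in $p$. At a regular pair they are continuous in $\eta\in[-\infty,\infty]$. They satisfy $\langle G_\eta\rangle_p=0$ and $G_\eta(x_+)>G_\eta(x_-)$, so $G_\mu$ is never zero. Differentiating under the integral gives, for $\sum v=0$,
$$\frac{d}{d\varepsilon}D_\mu[p+\varepsilon v,q]\Big|_{\varepsilon=0+}=\max_{x_+,\,x_-}\sum_xG_\mu(x)v(x). \tag{1}$$

## 3 Consistency for known independence

Call $\mu$ *admissible* if $\mu(\mathbb R)>0$ and one of the following holds:

(i) $\mu$ is carried by $[-\infty,0]$.

(ii) The restriction of $\mu$ to $[0,\infty]$ is a single atom at some $\eta_+\in(0,\infty]$, and
$$\int_{[-\infty,0)}|\coth\eta|\,d\mu\;\le\;\mu(\{\eta_+\})\coth\eta_+ . \tag{2}$$

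**Theorem 1.** *A rule satisfies Axioms 1–3 if and only if there is an admissible $\mu$ such that, for all $q$ and $C$, $U(q,C)$ is the unique maximizer of $S_\mu[\,\cdot\,,q]$ on $C$. Every admissible $\mu$ occurs, and the rule determines $\mu$.*

For example, let $R_a$ be the usual Rényi divergence of order $a$, and let $c>0$. Minimizing $R_2+cR_{1/2}$ gives such a rule exactly when $c\le2$. Minimizing $R_2+cR_1$ or $R_2+cR_3$ never does.

Since $S_\mu$ is additive over products, it also satisfies the independence axiom of [1] in its full form, in which both $P_1$ and $P_2$ vary.

### 3.1 Admissible mixtures define rules

Here we show that an admissible $D_\mu$ has a unique minimizer on every constraint, and that the resulting rule satisfies the axioms.

#### Proof

By Minkowski's inequality, $M_a$ is convex in $P$ for $a\ge1$ and concave for $a\le1$. On $\Delta(X)$ this is strict when $a$ is finite and $a\ne1$. In case (i) it follows that $D_\mu$ is strictly convex.

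In case (ii) let $W$ be the right side of (2). Then
$$e^{D_\mu/W}=\frac{M_{1+\eta_+}}{B},\qquad B=\exp\int_{[-\infty,0)}\frac{|\coth\eta|}{W}\log M_{1+\eta}\,d\mu .$$
By (2), $B$ is a weighted geometric mean of positive concave functions and the constant 1, so it is concave. If $\eta_+$ is finite, the numerator is strictly convex. If not, $\mu(\mathbb R)>0$ makes $B$ strictly concave. Either way $M_{1+\eta_+}-cB$ is strictly convex for every $c>0$. Taking $c$ to be the minimum of the ratio on $C$ shows that the minimizer is unique.

Unique minimization of a continuous function satisfies Axiom 1. In the situation of Axiom 2, $p^*/q$ is a conditional expectation under $q$ of $P/q$, for every $P\in C$. Jensen's inequality then gives $D_\eta[p^*,q]\le D_\eta[P,q]$ for all $\eta$. Axiom 3 follows from additivity. ∎

### 3.2 An entropy must exist

Now let $U$ satisfy Axioms 1–3. Call $p\in C$ *stationary* if $p\ne q$ and the derivative (1) is nonnegative for every $v\in C-p$. We show that there is one probability measure $\mu$, the same for all systems, such that
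$$p\text{ is stationary in }C\quad\Longrightarrow\quad U(q,C)=p . \tag{3}$$
A minimizer of $D_\mu$ is either stationary or equal to $q$. So (3) and Axiom 2 imply that $U(q,C)$ is the unique minimizer.

#### Proof

*Step 1: improving directions.* Fix $q$. Call $v$, with $\sum v=0$, *improving* at $p$ if $U(q,[p,p+\varepsilon v])\ne p$, where $\varepsilon>0$ and $p+\varepsilon v\in\Delta(X)$.

This does not depend on $\varepsilon$. If $p$ is selected for $\varepsilon_0$, it is selected for smaller $\varepsilon$ by Axiom 1(a). For larger $\varepsilon$, 1(a) shows that the selected point is either $p$ or lies beyond $p+\varepsilon_0v$. Continuity in $\varepsilon$ excludes the second possibility.

The improving directions thus form a cone $I(p)$ that does not contain 0. By 1(b), the relation $v\in I(p)$ is open in $(p,v)$. For $p\in C$,
$$U(q,C)=p\iff (C-p)\cap I(p)=\emptyset . \tag{4}$$
The forward implication is 1(a). Conversely, if $U(q,C)=p'\neq p$, then 1(a) applied to $[p,p']$ gives $p'-p\in I(p)$.

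Next, directions $v_1,\dots,v_k\in I(p)$ cannot sum to zero. If they did, take a small closed polygon through $p$ with successive edges $\delta v_1,\dots,\delta v_k$, and let $C$ be its convex hull. All the $v_i$ are improving throughout $C$. Any point of $C$ can be moved within $C$ along some $v_i$, by shifting weight from one vertex to the next. By (4) no point could be selected.

It follows that $I(p)$ is convex. Let $v_1,v_2\in I(p)$, so that $v=v_1+v_2\neq0$. If $v\notin I(p)$, then $-v$ is improving at $p+\varepsilon v$. For small $\varepsilon$ so are $v_1$ and $v_2$, and these three directions sum to zero.

*Step 2: normals.* Let $p\neq q$. Then $q-p\in I(p)$ by Axiom 2. A *normal* at $(p,q)$ is a function $g$ with $\langle g\rangle_p=0$ and $\sum gv<0$ for all $v\in I(p)$. Separating $C-p$ from the open convex cone $I(p)$ turns (4) into
$$U(q,C)=p\iff\text{some normal }g\text{ has }\langle g\rangle_P\ge0\text{ for all }P\in C. \tag{5}$$
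In particular, normals exist. They have two further properties.

(N1) A nonzero limit of normals at $(p_n,q)$, where $p_n\to p\ne q$, is a normal at $(p,q)$. Indeed, each $v\in I(p)$ eventually lies in $I(p_n)$, so the limit $g$ has $\sum gv\le0$. The inequality is strict because $I(p)$ is open and $g$ is not constant.

(N2) If $L(x)<L(x')$, then $g(x)<g(x')$. Indeed, Axiom 2, with $\{x,x'\}$ as the only cell that is not a singleton, shows that $\delta_x-\delta_{x'}\in I(p)$.

*Step 3: adding a second system.* Let $p_1\ne q_1$, and write $\bar g(x_1)=\sum_{x_2}g(x_1,x_2)p_2(x_2)$. By Axiom 3, $v$ is improving at $p_1$ exactly when $vp_2$ is improving at $p_1p_2$. Hence if $g$ is a normal at $(p_1p_2,q_1q_2)$, then $\bar g$ is a normal at $(p_1,q_1)$.

Every normal $g_1$ at $(p_1,q_1)$ arises in this way. Let $C_1$ be a compact convex neighbourhood of $p_1$ in $\{P:\langle g_1\rangle_P=0\}$. By (5) and Axiom 3 there is a normal $g$ at the product with $\langle\bar g\rangle_P\ge0$ on $C_1$. Equality holds at $p_1$ and therefore on all of $C_1$, so $\bar g=ag_1$. Both functions are normals, so $a>0$, and we may rescale $g$.

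*Step 4: ties.* Suppose $L_1(x_-)<L_1(x)=L_1(x')<L_1(x_+)$. We claim that every normal has $g_1(x)=g_1(x')$.

Take $p_2$ uniform on $\{1,\dots,N\}$. Choose $q_2$ so that $L_2$ is strictly increasing and so nearly constant that
$$L_1(x_-)L_2(N)<L_1(x)L_2(1),\qquad L_1(x)L_2(N)<L_1(x_+)L_2(1).$$
Write $g_1=\bar g$ as in Step 3. By (N2), $g(x,j)<g(x',j+1)$ for $j<N$. Also $g(x,N)<g(x_+,j)$ and $g(x',1)>g(x_-,j)$ for every $j$. Therefore
$$g_1(x)-g_1(x')\le\frac{g(x,N)-g(x',1)}N\le\frac{g_1(x_+)-g_1(x_-)}N .$$
Let $N\to\infty$, and then exchange $x$ and $x'$.

*Step 5: ladders.* Fix $r>1$. A *ladder of height* $n\geq1$ is a regular pair with $L(x)\propto r^{k(x)}$, where $k$ maps $X$ onto $\{0,\dots,n\}$. By Step 4 and (N2), every normal at a ladder is a strictly increasing function of $k$. We show that some normal has the form $G_\mu$. The limit below is the one familiar from the theorems of Hausdorff and de Finetti.

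A *coin* is a ladder on two points with $p$ uniform. The product of our ladder with $N$ coins is a ladder of height $n+N$. Take a normal there, with increments $d_i>0$ for $0\le i\le N+m$, where $m=n-1$. Averaging over the coins gives a normal $\gamma_k$ at the original ladder, with increments $2^{-N}\sum_id_i\binom N{i-k}$. After rescaling,
$$\gamma_{k+1}-\gamma_k=\sum_i\sigma_i\binom N{i-k}\Big/\binom{N+m}i ,\qquad 0\le k\le m,$$
where $\sigma_i\propto d_i\binom{N+m}{i}$ is a probability vector.

The ratio of binomials is the probability of a given string of $k$ ones and $m-k$ zeros in $m$ draws without replacement from $N+m$ balls, $i$ of which are ones. It equals $\theta^k(1-\theta)^{m-k}+O(1/N)$ uniformly in $i$, where $\theta=i/(N+m)$. Along a subsequence the normals therefore converge to a function with increments
$$\int_0^1\theta^k(1-\theta)^{m-k}\,d\sigma(\theta), \tag{6}$$
for some probability measure $\sigma$. These increments are not all zero, so the limit is a normal by (N1).

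Now put $z=r^\eta$, $\theta=z/(1+z)$ and $\pi(z)=\langle z^{k}\rangle_p$. The increments of $G_\eta$ are
$$c(\eta)\,\theta^k(1-\theta)^{m-k},\qquad c(\eta)=\frac{(z-1)(1+z)^m\coth\eta}{\pi(z)} .$$
The function $c$ extends to a positive continuous function on $[-\infty,\infty]$. Transport $\sigma$ to the variable $\eta$ and take $d\mu\propto d\sigma/c$. Then $G_\mu$ is a positive multiple of the normal (6), since both have mean zero.

*Step 6: one measure for all systems.* Call a pair on at least two points *rational* if $\log[L(x)/L(x')]$ is a nonzero rational number for all $x\ne x'$. For such a pair, the set of $\mu$ for which $G_\mu$ is a normal is weakly closed, by (N1).

Any finitely many of these sets intersect. To see this, choose $r=e^{1/d}$ with $d$ a common denominator. The product of the given pairs with sufficiently many coins is a ladder, and Step 5 supplies a measure $\mu$ for it. Averaging its $G_\mu$ over all factors but one gives the $G_\mu$ of the remaining factor, which is a normal by Step 3. By weak compactness, a single $\mu$ serves every rational pair.

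Finally, take any $p\neq q$ and any choice of $x_\pm$. The pair $(p,q)$ is a limit of rational pairs $(p_n,q)$ whose ratios are extreme at $x_\pm$. By dominated convergence and (N1), the corresponding $G_\mu$ is a normal at $(p,q)$. So if the derivative (1) is nonnegative, $v$ is not improving. With (4) this proves (3). ∎

### 3.3 The mixture must be admissible

It remains to show that this $\mu$ is admissible and unique. The main tool is that, by (3), every stationary point is a minimum.

#### Proof

If $\mu(\mathbb R)=0$, then at a rational pair on four points $G_\mu$ takes the same value at the two middle points. This contradicts (N2).

At a regular pair, write $\langle\cdot\rangle_\eta$ and $\operatorname{Var}_\eta$ for the mean and variance under the distribution $pe_\eta$. Along $P=p(1+\varepsilon\varphi)$, with $\langle\varphi\rangle_p=0$, the derivatives at $\varepsilon=0$ are
$$D_\eta'=\coth\eta\,\langle\varphi\rangle_\eta,\qquad D_\eta''=\coth\eta\,\big(\eta\operatorname{Var}_\eta\varphi-\langle\varphi\rangle_\eta^2\big). \tag{7}$$
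These are read by continuity at $\eta=0,\pm\infty$. The variance decays exponentially in $|\eta|$, uniformly near a regular pair, so we may differentiate $D_\mu$ twice under the integral.

We use a *test pair*: $X=\{0,\dots,n\}$, $p(k)=2^{-n}\binom nk$ and $L(k)\propto e^{2k}$. Put $\tau=\tanh\eta$, and regard $\mu$ also as a measure on $[-1,1]$. Then $pe_\eta$ is binomial with parameter $(1+\tau)/2$. The Bernstein polynomials form a basis, so for any polynomial $h$ of degree less than $n$ there is a function $\psi$ with
$$\langle\psi\rangle_\eta=\tau h(\tau). \tag{8}$$
In particular $\langle\psi\rangle_p=0$.

Take $N$ independent copies of the test pair and $\varphi=N^{-1}\sum_j\psi(k_j)$. Eq. (7) gives
$$D_\mu'=\int h\,d\mu,\qquad D_\mu''=-\int\tau h^2\,d\mu+O(1/N).$$
If $D'_\mu=0$, the point $\varepsilon=0$ is stationary on a short segment. It is then a minimum, so $D''_\mu\ge0$. Letting $N\to\infty$,
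$$\int h\,d\mu=0\quad\Longrightarrow\quad\int\tau h^2\,d\mu\le0 . \tag{9}$$
By the density of polynomials, this holds for every $h\in L^2(\mu)$.

Suppose (i) fails, so that $\mu(\tau>0)>0$. If $[0,1]$ could be split into two sets of positive measure, we could choose $h$ of mean zero, equal to a nonzero constant on each set and to zero elsewhere. This would violate (9). So the restriction of $\mu$ to $[0,1]$ is a single atom, of mass $w$ at some $\tau_+>0$.

For $\delta>0$ let $A=\int_{\tau\le-\delta}d\mu/|\tau|$. Take $h=1/\tau$ for $\tau\le-\delta$, $h(\tau_+)=A/w$, and $h=0$ elsewhere. Then (9) reads $\tau_+A^2/w\le A$, so $A\le w/\tau_+$. Letting $\delta\to0$ gives (2).

For uniqueness, suppose $\mu'$ gives the same rule. If a polynomial $h$ has $\int h\,d\mu=0$, then $p$ is selected on a short segment $p(1+\varepsilon\psi)$, $|\varepsilon|\le\varepsilon_0$. It minimizes $D_{\mu'}$ there, so $\int h\,d\mu'=0$. Hence $\mu$ and $\mu'$ have the same moments and are equal. This completes the proof of Theorem 1. ∎

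## 4 Other readings of independence

### 4.1 A square of entropies

Let $C_1,C_2$ be constraints on two systems, and let $p_i=U(q_i,C_i)$. Consider four convex sets of positive joint distributions (see [15]):
$$\begin{aligned}
J_1&=\operatorname{conv}\{P_1P_2: P_1\in C_1,\ P_2\in C_2\},\\
J_2&=\{P: P(x_1|x_2)\in C_1,\ P(x_2|x_1)\in C_2\},\\
J_3&=\{P: P(x_1)\in C_1,\ P(x_2|x_1)\in C_2\},\\
J_4&=\{P: P(x_1)\in C_1,\ P(x_2)\in C_2\}.
\end{aligned}$$
Conditions on conditional distributions are imposed for every value of the conditioning variable.

The set $J_1$ consists of the distributions that obey every bound on expected values valid for the products $P_1P_2$. In $J_2$, the information about each system remains valid when the other is observed. In $J_3$ this holds in one direction only. The set $J_4$ is that of the old axiom in [1], for systems merely *believed* to be independent.

Call a rule *$J_i$-consistent* if, for all priors and constraints, $U(q_1q_2,C)=p_1p_2$ whenever $p_1p_2\in C\subset J_i$. Since $J_1\subset J_2\subset J_3\subset J_4$, each of these requirements implies the preceding ones. All of them imply Axiom 3.

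Let $U_{\alpha\beta}$ be the rule that maximizes
$$S_{\alpha\beta}[P,q]=\log\frac{M_\beta[P,q]}{M_\alpha[P,q]},\qquad -\infty\le\beta\le1\le\alpha\le\infty . \tag{10}$$
The three corners $(\alpha,\beta)=(\infty,1),(1,-\infty),(\infty,-\infty)$ are excluded, and $U_{11}$ is defined to be ME. The edges $\beta=1$ and $\alpha=1$ give the $\eta$-entropies with $\eta\ge0$ and $\eta\le0$. Every other point corresponds to a measure with two atoms and equality in (2). By Theorem 1 these rules are well defined and distinct.

**Theorem 2.** *Let a rule satisfy Axioms 1 and 2.*

*(a) It is $J_1$-consistent if and only if it is one of the $U_{\alpha\beta}$. The same holds for $J_2$.*

*(b) It is $J_3$-consistent if and only if it maximizes a single $S_\eta$ with $\eta$ finite.*

*(c) It is $J_4$-consistent if and only if it is ME.*

Part (c) is the familiar conclusion of [2, 8, 9], and is included to complete the list.

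#### Proof

*Sufficiency.* ME is $J_4$-consistent, because $D_0[P,q_1q_2]$ is the sum of the two marginal divergences and the mutual information.

Let $(\alpha,\beta)\ne(1,1)$. A point $p\in C$ is selected exactly when the convex function
$$P\mapsto\frac{M_\alpha[P,q]}{M_\alpha[p,q]}-\frac{M_\beta[P,q]}{M_\beta[p,q]}$$
attains its minimum over $C$ at $p$. By the subgradient criterion, this means that
$$\langle e\rangle_P\ge\langle f\rangle_P\quad\text{for all }P\in C, \tag{11}$$
where $e=e_{\alpha-1}$ and $f=e_{\beta-1}$. When an order is infinite, the corresponding function is instead some convex combination of the $\delta_x/p(x)$, over the points where $L$ is largest (for $e$) or smallest (for $f$).

Take such functions $e_i,f_i$ for the two systems. They are nonnegative, and $e_1e_2$ and $f_1f_2$ are functions of the same kind for $p_1p_2$. For $P\in J_2$, conditioning first on $x_2$ and then on $x_1$ gives
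$$\langle e_1e_2\rangle_P\ge\langle f_1e_2\rangle_P\ge\langle f_1f_2\rangle_P .$$
This is (11) for the joint system.

For $P\in J_3$ and $\beta=1$ we have $f_i=1$ and $\langle e_1e_2\rangle_P\ge\langle e_1\rangle_P\ge1$. For $\alpha=1$ we have $e_i=1$ and $\langle f_1f_2\rangle_P\le\langle f_1\rangle_P\le1$. So the edges are $J_3$-consistent.

*Necessity in (a).* Theorem 1 provides $\mu$. Take the test pair, a polynomial $h$ with $\int h\,d\mu=0$, and $\psi$ as in (8). The rule selects $p$ from
$$C_\psi=\{p(1+\varepsilon\psi):|\varepsilon|\le\varepsilon_0\}.$$
Let $C_1=C_2=C_\psi$. Averaging the products with parameters $(\varepsilon,\pm\varepsilon)$ and $(-\varepsilon,\mp\varepsilon)$ shows that $J_1$ contains the segment
$$p(k_1)p(k_2)\big[1+s\,\psi(k_1)\psi(k_2)\big],\qquad|s|\le\varepsilon_0^2 . \tag{12}$$
Consistency requires the derivative of $D_\mu$ at $s=0$ to vanish. By (7) this derivative is $\int\tau h^2d\mu$. Thus (9) holds with equality, again for all $h\in L^2(\mu)$ of mean zero.

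The splitting argument of Section 3.3 now applies to both $[0,1]$ and $[-1,0]$. On each interval, $\mu$ is zero or a single atom. One possibility is that $\mu$ is a single atom, which must be at a finite $\eta$. Otherwise $\mu$ has two atoms, of masses $w_\pm$ at $\tau_-<0<\tau_+$. The choice $h(\tau_\pm)=\pm1/w_\pm$ then gives
$$\frac{w_+}{\tau_+}=\frac{w_-}{|\tau_-|}. \tag{13}$$
So $S_\mu$ is a positive multiple of (10), with $\alpha=1+\eta_+$ and $\beta=1+\eta_-$. The orders are not both infinite, since $\mu(\mathbb R)>0$.

*Necessity in (b).* We must exclude two atoms. Choose $h$ with $h(\tau_\pm)=1/\tau_\pm$. It has mean zero by (13). With $C_1=\{p\}$ and $C_2=C_\psi$, the set $J_3$ contains
$$p(k_1)p(k_2)\big[1+s\,k_1\psi(k_2)\big]$$
for small $|s|$. The derivative of $\log(M_\alpha/M_\beta)$ at $s=0$ is $\langle k\rangle_{\eta_+}-\langle k\rangle_{\eta_-}=n(\tau_+-\tau_-)/2$. This is not zero, so the product is not selected.

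*Necessity in (c).* Now $\mu$ is a single atom. Take $C_1=C_2=\{p\}$ and $h=1$. The segment (12) lies in $J_4$, and the derivative along it is $\tau$. Hence $\eta=0$. ∎

### 4.2 The appeal to experiment

In [1] experience has only one number to determine. Theorem 1 leaves a whole measure undetermined, but one exact example is still enough.

**Theorem 3.** *Let a rule satisfy Axioms 1–3. Let $p\propto qe^{-\lambda E}$, where $\lambda\ne0$ and $E$ takes at least four values. Let the constraint $C$ be a neighbourhood of $p$ in $\{P:\langle E\rangle_P=\langle E\rangle_p\}$. If $U(q,C)=p$, then the rule is ME on all systems. If instead $E$ takes exactly three values, some $U_{\alpha\beta}$ other than ME also selects $p$.*

#### Proof

Restricting to those $P$ for which $P/q$ is a function of $E$ amounts to merging outcomes of equal $E$. So we may assume that $E$ is one-to-one. Since $p$ minimizes $D_\mu$ on $C$, the function $G_\mu$ is affine in $E$, and hence in $t=\log L$.

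Take the third divided difference in $t$ over four levels that include the highest and the lowest. It vanishes for $G_\mu$ and for $G_0$. For finite $\eta\ne0$ it is positive, because the third derivative of $G_\eta$ is a positive multiple of $\eta^3\coth\eta\;e^{\eta t}$. It is also positive for $G_\infty=\delta_{x_+}/p(x_+)-1$ and for $G_{-\infty}=1-\delta_{x_-}/p(x_-)$. Therefore $\mu=\delta_0$.

With three levels, the second divided difference of $e_\eta$ is continuous in $\eta$, zero at $\eta=0$, and positive elsewhere. Choose finite $\eta_-<0<\eta_+$ at which it takes the same value. Then $e_{\eta_+}-e_{\eta_-}$ is affine in $E$, and (11) holds with $\alpha=1+\eta_+$ and $\beta=1+\eta_-$. ∎

## 5 Bayes updating

### 5.1 Jeffrey's rule from coordinate invariance

In [1] Jeffrey's rule is a conclusion and coordinate invariance is an axiom. Our results can be put in that order too.

On finite sets the counterpart of a change of coordinates is a *splitting* $K$, which divides each outcome into finitely many parts in fixed positive proportions [17]. A rule is *coordinate invariant* if $U(Kq,KC)=KU(q,C)$. The rules of Theorem 1 are coordinate invariant and jointly continuous in $(q,C)$. Conversely, these two properties and Axiom 1 imply Axiom 2, so they can replace it in all three theorems. The argument is the symmetry argument of [18].

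#### Proof

Let $q$, $C$ and $p^*$ be as in Axiom 2, and suppose first that $q$ has rational entries. Choose $K$ so that $Kq$ is uniform. Let $C'$ be the convex hull of the images of $KC$ under all permutations within cells.

The posterior $U(Kq,C')$ is invariant under these permutations and has the prescribed cell probabilities. It therefore equals $Kp^*$. Axiom 1(a) gives $U(Kq,KC)=Kp^*$, and so $U(q,C)=p^*$.

For general $q$, take $q_n\to q$ with rational entries, and the corresponding $p_n^*\to p^*$. Apply this result to $\operatorname{conv}(C\cup\{p_n^*\})$ and pass to the limit. ∎

### 5.2 Observed data

An observation gives some outcomes probability zero, so Bayes' rule concerns the boundary of the simplex. Keeping the priors positive, *the rule $U_{\alpha\beta}$ extends continuously to all compact convex subsets of every closed simplex if and only if $\beta>0$. The extension obeys Bayes' rule.*

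#### Proof

For $\beta>0$ the entropy is continuous on the closed simplex, and the arguments of Section 3.1 apply there unchanged. Jeffrey's rule with one cell of probability 1 is Bayes' rule.

For $\beta\le0$, take three outcomes with a uniform prior, and the two constraints
$$C^\pm_\varepsilon=\Big\{\Big(\frac{1-u}2+t,\ \frac{1-u}2-t,\ u\Big):\ u=\varepsilon(1\pm8t),\ |t|\le\frac1{16}\Big\}.$$
These are segments with the same limit as $\varepsilon\to0$. Put $\kappa=1$ if $\beta<0$, and $\kappa=1/3$ if $\beta=0$. On $C_\varepsilon^\pm$, the function $S_{\alpha\beta}-\kappa\log\varepsilon$ converges uniformly to $\kappa\log(1\pm8t)+F(t)$. Up to a constant, $F$ is $-\log M_\alpha$ evaluated at $(\frac12+t,\frac12-t,0)$, plus $\frac13\log(\frac14-t^2)$ when $\beta=0$.

Thus $F$ is even and $F(t)\ge F(0)-2|t|-O(t^2)$. Since $8\kappa>2$, every maximizer of the limit has $t>0$ for the upper sign and $t<0$ for the lower. The posteriors for $C^+_\varepsilon$ and $C^-_\varepsilon$ therefore have no common limit. ∎

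## 6 Conclusions

For stable rules on finite sets that obey Jeffrey's rule, the existence of an entropy follows from consistency for independent systems. Which entropies are allowed depends on how the independence is expressed:

| Joint information | Consistent entropies |
|---|---|
| $P=P_1P_2$ | admissible mixtures $S_\mu$ |
| its consequences for expected values ($J_1$), or mutual irrelevance ($J_2$) | the square $S_{\alpha\beta}$, less three corners |
| irrelevance in one direction ($J_3$) | two edges: the $\eta$-entropies |
| marginal constraints only ($J_4$) | one corner: the logarithmic entropy |

For entropies of the form $\sum q\,\Phi(P/q)$ the first three rows coincide, which is why the distinctions between them do not appear in derivations that begin with that form. The final conclusion of Caticha and Giffin does not depend on it. Among all the rules in the table, only ME reproduces exactly a canonical distribution with four or more levels at finite temperature.
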